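# The Price of a Few Adversarial Items under the Position-Based Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds algorithms for ranking under the position-based model (PBM) have $O(\log T)$ regret when all $n$ items are stochastic and $O(m\sqrt{nT})$ regret otherwise, where $m$ is the number of positions. We ask what happens when an unknown set of $k$ items is adversarial and the rest follow a PBM. Let $\rho=\min(k,m)\sqrt{\max(k,m)}$. If clicks within a round may be dependent, the minimax regret at large horizons is $\Theta((m+\rho)\sqrt T)$ for every $k\ge1$. If they are independent, it is $\Theta(\rho\sqrt T)$, up to a factor $\sqrt{\log m}$ when $k<\sqrt m$. Neither rate depends on $n$. One algorithm attains these rates without knowing $k$ or $T$, and it keeps both of the original guarantees. A single adversarial item already forces the Tsallis-entropy algorithm FTRL-PBM to be suboptimal by a factor of nearly $\sqrt m$.

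## Introduction

In online learning to rank, a learner repeatedly displays $m$ of $n$ items and observes which are clicked. The position-based model (PBM) writes the click probability as the attractiveness of the item times the examination probability of the position. Chen, Zhao and Li (2022) gave an algorithm, FTRL-PBM, with logarithmic regret in this model and optimal regret $O(m\sqrt{nT})$ against arbitrary clicks.

These guarantees treat the whole catalogue alike. Often only a few items misbehave, for example a trending story or a product whose seller buys clicks. One such item voids the logarithmic bound, and the remaining bound charges for all $n$ items. *What do $k$ adversarial items cost when the learner does not know which they are?*

The difficulty is that an adversarial item affects other items. Moving it from the last position to the first pushes every other displayed item down by one. Thus a single item can make all $m$ positions uncertain, and evaluating the move requires a sum of $m$ noisy differences. We call this the *ripple*.

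We show that the adversarial items themselves cost $\rho\sqrt T$, which is $k\sqrt{mT}$ for $k\le m$. The cost of the ripple depends on whether clicks are independent, an assumption that makes no difference to the two existing guarantees. With dependent clicks it is $\Theta(m\sqrt T)$. With independent clicks it is absorbed into the first cost, up to a factor $\sqrt{\log m}$. Table 1 summarizes the results.

| | $k=0$ | Upper bound, $k\ge1$ | Lower bound, $k\ge1$ |
|---|---|---|---|
| Zimmert, Luo and Wei (2019) | $O(\frac{m^2n}{g}\log T)$ | $O(m\sqrt{nT})$ | – |
| Chen, Zhao and Li (2022) | $O(\frac{mn}{g}\log T)$ | $O(m\sqrt{nT})$ | $\Omega(m\sqrt{nT})$ for $k=n$ |
| This work, dependent clicks | $O(\frac{mn}{g}\log T)$ | $O((m+\rho)\sqrt T)$ | $\Omega((m+\rho)\sqrt T)$ |
| This work, independent clicks | $O(\frac{mn}{g}\log T)$ | $O(\min\{m+\rho,\rho\sqrt{\log m}\}\sqrt T)$ | $\Omega(\rho\sqrt T)$ |

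*Table 1: Regret with $k$ adversarial items. Here $g$ is the gap of the stochastic items. Our upper bounds for $k\ge1$ omit an additive term that does not depend on $T$.*

**Related Work.** The stochastic PBM is studied by Lagrée, Vernade and Cappé (2016) and, within a wider model, by Lattimore et al. (2018). Best-of-both-worlds learning began with Bubeck and Slivkins (2012), who also asked for tradeoffs between the two worlds. Semi-bandit results include Zimmert, Luo and Wei (2019), Ito (2021), Tsuchiya, Ito and Honda (2023), and Chen and Honda (2026).

The usual intermediate models limit the total amount of corruption (Seldin and Slivkins 2014; Lykouris, Mirrokni and Paes Leme 2018). One adversarial item can make that amount linear in $T$, and the coefficient of $\sqrt T$ in the resulting bounds still grows with $n$. The closest work in spirit is Bilodeau, Negrea and Roy (2023), who adapt to the number of experts that can be optimal, under full information. We know of no earlier bound for ranking in terms of the number of adversarial items.

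Several of our tools are borrowed. The Tsallis analysis follows Zimmert and Seldin (2021) and Chen, Zhao and Li (2022). Exponential weights over all actions is the EXP2 method (see Audibert, Bubeck and Lugosi 2014). Centering by a prediction follows Rakhlin and Sridharan (2013), and stabilizing by a log-barrier follows Bubeck, Cohen and Li (2018). Combes et al. (2015) showed that independence helps in stochastic semi-bandits. We combine learners by regret balancing (Abbasi-Yadkori, Pacchiano and Phan 2020), using nondecreasing regret majorants as do Hu, Cai and Vlatakis-Gkaragkounis (2026).

## Setting

There are $n$ items and $m$ positions, with $2\le m\le n$. A list is a matrix $X\in\{0,1\}^{n\times m}$ with column sums equal to one and row sums at most one. Let $\mathcal X$ be the set of lists.

In round $t$ the learner picks $X_t\in\mathcal X$ and the environment picks $\ell_t\in\{0,1\}^{n\times m}$, where loss $0$ means a click. The two choices are independent given the past. The learner observes the entries of $\ell_t$ selected by $X_t$. Its regret is
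$$R(T)=\max_{X\in\mathcal X}\mathbb E\sum_{t=1}^T\langle X_t-X,\ell_t\rangle .$$

An unknown set of $k$ items is *rogue*. Their rows of $\ell_t$ are arbitrary, and may depend on the past and on the other rows. The remaining items are *honest*. Given the past, an honest entry $\ell_{t,i,j}$ has mean $1-\alpha_i\beta_j$, with unknown $\alpha_i,\beta_j\in[0,1]$. We say that clicks are *independent* if the honest entries are also conditionally independent. The two environments of Chen, Zhao and Li are $k=n$, and $k=0$ with independent clicks.

For the analysis, label the honest items so that $\alpha_1\ge\dots\ge\alpha_{n-k}$, and let $\beta_1>\dots>\beta_m>\beta_{m+1}=0$. Put
$$\Delta=\min_{i\le m,\ i<n-k}(\alpha_i-\alpha_{i+1}),\qquad \Delta_\beta=\min_{j\le m}(\beta_j-\beta_{j+1}),\qquad g=\Delta\Delta_\beta ,$$
where an empty minimum is $1$. We assume $g>0$.

**Notations.** We write $e=(i,j)$ for an entry. A distribution $\mu$ on $\mathcal X$ has marginals $x(\mu)=\mathbb E_{X\sim\mu}X$ and Shannon entropy $H(\mu)$. The letter $C$ denotes absolute constants that may change from line to line.

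## Algorithm

The algorithm alternates among three follow-the-regularized-leader learners. Each has its own clock $s$ and uses only the feedback from its own rounds. Their parameters are as follows.

| Learner | $\Psi(\mu)$ | $\eta_s$ | $\gamma_s$ | $\Lambda_s$ | $c_s$ |
|---|---|---|---|---|---|
| 1 | $m-\sum_e\sqrt{x_e(\mu)}$ | $1/(2\sqrt s)$ | $0$ | $0$ | $0$ |
| 2 | $m-\sum_e\sqrt{x_e(\mu)}$ | $1/(2\sqrt s)$ | $s^{-2/3}/n$ | $0$ | $0$ |
| 3 | $-H(\mu)$ | $\sqrt{\log(m+1)/(ms)}$ | $s^{-2/3}/n$ | $4s^{1/3}$ | $\hat L_{s-1}/(s-1)$, clipped to $[0,1]$ |

We set $c_1=0$ and $\hat L_0=0$. Learner 1 is FTRL-PBM, learner 2 adds forced exploration, and learner 3 is designed for the ripple.

In its $s$-th round, a learner computes a minimizer $\mu_s$ of
$$G_s(\mu)=\langle x(\mu),\hat L_{s-1}+c_s\rangle+F_s(\mu),\qquad F_s(\mu)=\frac{\Psi(\mu)}{\eta_s}+\Lambda_s\sum_e\log\frac{1+\gamma_s}{x_e(\mu)+\gamma_s}.$$
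Let $x_s=x(\mu_s)$. The learner draws $X_s$ from $\tilde\mu_s=(\mu_s+n\gamma_s\mathrm{Unif}(\mathcal X))/(1+n\gamma_s)$, whose marginals satisfy
$$\tilde x_{s,e}=\frac{x_{s,e}+\gamma_s}{1+n\gamma_s}\ge\frac{x_{s,e}+\gamma_s}{2}.\tag{1}$$
It then forms the unbiased estimate
$$\hat\ell_s=c_s+h_s,\qquad h_{s,e}=\frac{X_{s,e}(\ell_{s,e}-c_{s,e})}{\tilde x_{s,e}},\qquad \hat L_s=\hat L_{s-1}+\hat\ell_s .$$
Finally it computes its *charge* $\zeta_s=\mathrm{stab}_s+\mathrm{pen}_s+nm\gamma_s+b_s-b_{s-1}$, where
$$\mathrm{stab}_s=\max_\mu\big\{\langle x_s-x(\mu),h_s\rangle-G_s(\mu)+G_s(\mu_s)\big\},\qquad \mathrm{pen}_s=(\eta_s^{-1}-\eta_{s-1}^{-1})|\Psi(\mu_s)|,$$
and $b_s=nm\Lambda_s\log(1+1/\gamma_s)$. Terms multiplied by $\Lambda_s=0$ are dropped, and $b_0=\eta_0^{-1}=0$. Charges are nonnegative and observable.

> **Algorithm 1**
> 1. Set $J=6nm\log(n+1)$, $Z_1=0$ and $Z_2=Z_3=J$.
> 2. For $t=1,2,\dots$, pick a learner $a$ with the smallest $Z_a$, run it for one round, and add its charge to $Z_a$.

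### Optimization

Learners 1 and 2 depend on $\mu$ only through its marginals. Each of their rounds needs two convex programs over $\mathrm{Conv}(\mathcal X)$ and one Birkhoff decomposition. The marginals of learner 3 are ratios of permanents, and we do not claim a polynomial-time implementation of it. Theorem 1 remains true if learner 3 is deleted. We assume exact minimizers throughout.

## Regret Analysis

### Upper Bounds

When $k=0$ we use the gaps of Chen, Zhao and Li. They are $\Delta_{i,j}=(\beta_j-\beta_{j+1})(\alpha_j-\alpha_i)$ for $i>j$ and $\Delta_{i,j}=(\beta_{j-1}-\beta_j)(\alpha_i-\alpha_j)$ for $i<j$. All are at least $g$.

**Theorem 1.** *For every $k$, Algorithm 1 satisfies*
$$R(T)\le C(m+\rho)\sqrt T+n^Cg^{-3}.$$
*It also satisfies $R(T)\le Cm\sqrt{nT}$ in every environment, and $R(T)\le C\sum_j\sum_{i\ne j}\log(2T)/\Delta_{i,j}$ when $k=0$.*

**Theorem 2.** *If clicks are independent and $1\le k\le m$, then Algorithm 1 satisfies*
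$$R(T)\le Ck\sqrt{mT\log(m+1)}+n^Cg^{-3}.$$

For one rogue item, Theorem 2 improves the coefficient of $\sqrt T$ from $m\sqrt n$ to $\sqrt{m\log m}$. Some dependence on $g$ is unavoidable, because vanishing gaps force regret $\Omega(\sqrt{mnT})$ even for $k=0$ (Lattimore et al. 2018).

The usual self-bounding argument is unavailable when $k\ge1$, since the best list in hindsight need not be best in any given round. We use instead a property of the iterates that no choice of the rogue rows can destroy.

**Definition 1.** A list is *sorted* if its honest items, read from the first position down, are $1,2,3,\dots$

A sorted list is determined by the placement of the rogue items, so there are at most $(m+1)^k$ of them.

**Lemma 1.** *Let $\tau>0$, and let the matrix $L$ satisfy $|L_{i,j}-\tau(1-\alpha_i\beta_j)|\le\tau g/8$ on honest entries. Suppose $\langle x(\mu),L\rangle\le\min_X\langle X,L\rangle+D$, and put $\delta=2D/(\tau g)$. Then $\mu$ gives mass at most $\delta$ to unsorted lists, and fewer than $2m$ honest entries have $x_e(\mu)>\delta$.*

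Learner 3 also needs a bound on the correlation between the positions of two items.

**Lemma 2.** *Let $\mu(X)\propto\prod_ew_e^{X_e}$ with all $w_e>0$. Let $x=x(\mu)$ and $P_{e,f}=\mu(X_e=X_f=1)$. For any items $i\ne i'$,*
$$\sum_{j,j'}\frac{P_{(i,j),(i',j')}^2}{x_{i,j}\,x_{i',j'}}\le9 .$$

*Proof sketch of Theorems 1 and 2.* A learner's charges bound its regret, so Algorithm 1 is within a constant factor of the learner with the smallest charges. Forced exploration makes Lemma 1 applicable to learners 2 and 3.

Learner 2 is charged about $s^{-1/2}\sum_e\sqrt{x_{s,e}}$. Rogue entries contribute $\rho$ to this sum, and honest entries contribute $O(m)$.

Learner 3 has entropy $O(k\log m)$, because the whole ripple is determined by the rogue items. By Lemma 2, rogue entries contribute $O(km)$ to its variance. Honest entries are centered and independent, so they contribute only $O(m)$. Appendices A and B give the full proofs. ∎

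### Lower Bounds

The first cost is present for every honest PBM with click probabilities at most $1/2$, even when the learner knows that PBM.

**Theorem 3.** *Let $k\ge1$ and $T\ge\max(k,m)\ge8$. Fix honest parameters with $\alpha_1\beta_1\le1/2$ and independent clicks. For any algorithm, even one that knows $\alpha$, $\beta$ and the rogue set, there are i.i.d. rogue rows with $R(T)\ge\rho\sqrt T/150$.*

With dependent clicks, every algorithm also pays for the ripple.

**Theorem 4.** *For all $n\ge m\ge2$ and $1\le k\le n$, there are $g_0>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every algorithm, some environment with $k$ rogue items and $g\ge g_0$ has $R(T)\ge m\sqrt T/2048$.*

FTRL-PBM pays for the ripple even when clicks are independent. Hence no sharper analysis of that algorithm could give Theorem 2.

**Theorem 5.** *Let $n=m$ and $k=1$. Fix honest parameters with $\alpha_1\beta_1\le1/2$ and independent clicks. For all large $T$, some oblivious rogue row makes FTRL-PBM suffer $R(T)\ge m\sqrt T/4000$.*

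The proofs are in Appendix C.

## Conclusions

At large horizons, the regret caused by $k$ adversarial items does not depend on the size of the catalogue, and the learner need not know which items they are. We determined this regret up to constants for dependent clicks, and for independent clicks when $k\ge\sqrt m$.

For independent clicks and $k<\sqrt m$, a factor of at most $O(\sqrt{\log m})$ separates our bounds, and an efficient algorithm remains to be found. The additive term $n^Cg^{-3}$ is large and has not been optimized. We report no experiments.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In an unsorted list, let $r\le m$ be the first index such that the $r$-th honest item is some $i\ne r$. Then $i>r$. Let $j$ be the position of $i$.

If $r$ is shown, it is at a position $j'>j$, and we swap the two items. Otherwise we replace $i$ by $r$ and put $j'=m+1$. The mean reward rises by $(\alpha_r-\alpha_i)(\beta_j-\beta_{j'})\ge g$. At most four entries change, all honest, so $\langle X,L\rangle$ falls by at least $\tau g/2$. Markov's inequality gives the first claim.

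Sorted lists show only honest items $i\le m$. So the honest entries with $x_e>\delta$ lie in $[m]\times[m]$. Suppose two of them, $(i,j)$ and $(i',j')$, have $i<i'$ and $j>j'$. Move mass $\min(x_{i,j},x_{i',j'})>\delta$ from them to $(i,j')$ and $(i',j)$. Row and column sums are unchanged, so the result lies in $\mathrm{Conv}(\mathcal X)$. Its cost is lower by more than $\delta\tau g/2=D$, a contradiction. Hence these entries have distinct values of $i+j$, and there are at most $2m-1$ of them. ∎

*Proof of Lemma 2.* Append $n-m$ columns of ones to $w$. Then $\mu$ is the restriction of the corresponding distribution on permutations, and the sum only gains terms. So assume $m=n$.

Let $Q(p,q)$ be the permanent of $w$ with rows $i,i'$ replaced by $p,q$. This is a symmetric bilinear form. Alexandrov's inequality (see van Lint 1981) states that $Q(p,z)^2\ge Q(p,p)Q(z,z)$ for every real vector $p$ and positive vector $z$. For $p,q\ge0$, apply it to $\lambda p+q/\lambda$ to get
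$$2Q(p,q)Q(z,z)\le\big(\lambda Q(p,z)+Q(q,z)/\lambda\big)^2 .$$
Optimizing over $\lambda>0$ gives a standard consequence (compare Huh, Schröter and Wang 2022):
$$Q(p,q)Q(z,z)\le2Q(p,z)Q(q,z).\tag{2}$$

Let $u,v$ be rows $i,i'$ of $w$. Rescaling them does not change $\mu$, so assume $Q(u,v)=1$ and $Q(u,u)=Q(v,v)=r>0$. Let $\mathbf e_j$ be the unit vectors, and put
$$y_j=u_jQ(\mathbf e_j,v),\quad y'_j=v_jQ(\mathbf e_j,u),\quad a_j=u_jQ(\mathbf e_j,u),\quad a'_j=v_jQ(\mathbf e_j,v).$$
Then $y_j=x_{i,j}$, $y'_j=x_{i',j}$, and $\sum_ja_j=\sum_ja'_j=r$. Inequality (2) with $z=u+v$ gives
$$P_{(i,j),(i',j')}=u_jv_{j'}Q(\mathbf e_j,\mathbf e_{j'})\le\frac{(y_j+a_j)(y'_{j'}+a'_{j'})}{1+r}.$$
Inequality (2) with $(p,q,z)=(\mathbf e_j,u,v)$ gives $a_j\le2y_j/r$. Therefore
$$\sum_j\frac{(y_j+a_j)^2}{y_j}=1+2r+\sum_j\frac{a_j^2}{y_j}\le3+2r .$$
The same holds for the primed vectors. The sum in the lemma is thus at most $(3+2r)^2/(1+r)^2\le9$. ∎

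## B Proofs of Theorems 1 and 2

### B.1 Preliminaries

The choice of learner depends only on the past. On its own clock, each learner therefore faces an environment of the kind defined in the Setting. Write $\mathbb E_s$ for expectation given everything before its $s$-th round.

After the horizon, continue each learner until it has played $T$ rounds, with the same honest parameters, independent clicks and zero rogue rows. Let $W_a$ be the total charge of learner $a$ over these $T$ rounds.

**Lemma 3.** *$R(T)\le\min\{3\mathbb EW_1,\ 3\mathbb EW_2+4J,\ 3\mathbb EW_3+4J\}$.*

*Proof.* Fix a learner. Let $\Phi_s=\min_\mu\{\langle x(\mu),\hat L_s\rangle+F_s(\mu)\}$, with $F_0=0$. By the definition of $\mathrm{stab}_s$,
$$\Phi_s=\langle x_s,\hat L_{s-1}\rangle+F_s(\mu_s)+\langle x_s,\hat\ell_s\rangle-\mathrm{stab}_s .$$
The barrier term of $F_s$ is nondecreasing in $s$, so $F_s(\mu_s)\ge F_{s-1}(\mu_s)-\mathrm{pen}_s$. Hence
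$$\Phi_s\ge\Phi_{s-1}+\langle x_s,\hat\ell_s\rangle-\mathrm{stab}_s-\mathrm{pen}_s .$$
Since $\Psi$ vanishes on point masses, $\Phi_N\le\langle X,\hat L_N\rangle+b_N$ for every list $X$. Thus, on every path and for every $N$,
$$\sum_{s\le N}\Big(\langle x_s-X,\hat\ell_s\rangle+nm\gamma_s\Big)\le\sum_{s\le N}\zeta_s.\tag{3}$$
The estimates are unbiased and $\tilde x_{s,e}\le x_{s,e}+\gamma_s$. So each summand on the left has conditional mean at least $\mathbb E_s\langle X_s-X,\ell_s\rangle$. It follows that $R(T)\le\mathbb E[U_1+U_2+U_3]$, where $U_a\le W_a$ is the charge that learner $a$ actually incurs by the horizon.

Every charge is at most $J$. For learners 1 and 2, we have $\mathrm{stab}_s\le\langle x_s,h_s\rangle\le2m$ and $\mathrm{pen}_s\le2m\sqrt n$. For learner 3, we have $\mathrm{stab}_s\le m$ by Lemma 6 below, $\mathrm{pen}_s\le m^{3/2}\log n$, and $b_s-b_{s-1}\le4nm\log(n+1)$. In all cases $nm\gamma_s\le m$.

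Consequently, a learner that is ever used ends with $Z_a\le Z_{a'}+J$ for every $a'$. Taking the initial values into account, $U_2,U_3\le U_1$, and $U_a\le U_{a'}+2J$ for all $a,a'$. The three bounds follow. ∎

**Lemma 4.** *There is $s_0\le n^Cg^{-6}$ with the following property. For learners 2 and 3 and each $s>s_0$, there is an event $\mathcal G_s$, determined before round $s$ and of probability at least $1-n^{-4}$, on which:*

1. *every honest entry of $\hat L_{s-1}/(s-1)$ is within $g/(8n)$ of $1-\alpha_i\beta_j$;*
2. *the conclusions of Lemma 1 hold for $\mu_s$ with some $\delta<s^{-1/3}\le n^{-4}$.*

*Proof.* Let $\mathcal G_s$ be the event in item 1. On an honest entry, the estimation error is a martingale. By (1), its $r$-th increment has conditional variance at most $2/\gamma_r=2nr^{2/3}$. Chebyshev's inequality and a union bound give
$$\mathbb P(\mathcal G_s^c)\le128n^5g^{-2}(s-1)^{-1/3}.$$
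Comparing $\mu_s$ with point masses gives
$$\langle x_s,\hat L_{s-1}\rangle-\min_X\langle X,\hat L_{s-1}\rangle\le m+\eta_s^{-1}\max|\Psi|+b_s\le Cn^3\sqrt s .$$
On $\mathcal G_s$, Lemma 1 therefore applies with $\tau=s-1$ and $\delta\le Cn^3/(g\sqrt s)$. Take $s_0=\lceil n^{C_0}g^{-6}\rceil$ with $C_0$ a large enough absolute constant. ∎

The deterministic parts of the charges satisfy
$$\sum_{s\le T}nm\gamma_s+b_T\le Cn^2T^{1/3}\log(1+nT)\le\sqrt T+n^C.\tag{4}$$

### B.2 Regularization penalty term

For learners 1 and 2 and any list $X$,
$$\mathrm{pen}_s\le\frac2{\sqrt s}\Big(\sum_e\sqrt{x_{s,e}}-m\Big)\le\frac2{\sqrt s}\sum_{e:X_e=0}\sqrt{x_{s,e}}.\tag{5}$$

For learner 3, we always have $H(\mu_s)\le m\log n\le n^2$. Suppose $k\ge1$ and $s>s_0$. On $\mathcal G_s$, conditioning on whether the list is sorted gives
$$H(\mu_s)\le\log2+k\log(m+1)+\delta n^2\le3k\log(m+1).$$
Since $\eta_s^{-1}-\eta_{s-1}^{-1}\le\sqrt{m/(s\log(m+1))}$, we obtain
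$$\mathrm{pen}_s\le\frac{n^3}{\sqrt s}\ \text{ for all }s,\qquad \mathbb E\,\mathrm{pen}_s\le4k\sqrt{\frac{m\log(m+1)}s}\ \text{ for }s>s_0.\tag{6}$$

### B.3 Stability term

By first-order optimality, $G_s(\mu)-G_s(\mu_s)$ is at least the Bregman divergence $D_{F_s}(\mu,\mu_s)$. We drop the index $s$ where it is clear.

**Lemma 5.** *Learner 2 has $\mathbb E_s\mathrm{stab}_s\le2s^{-1/2}\sum_e\sqrt{x_e}$. For $s\ge4$ and any list $X$, learner 1 has $\mathbb E_s\mathrm{stab}_s\le4s^{-1/2}\sum_{e:X_e=0}\sqrt{x_e}$.*

*Proof.* The Bregman divergence of $-\sqrt{\cdot}$ is $(\sqrt y-\sqrt x)^2/(2\sqrt x)$. When $1+2\eta\sqrt x\,z>0$, direct maximization gives
$$\max_{y\ge0}\Big\{(x-y)z-\frac{(\sqrt y-\sqrt x)^2}{2\eta\sqrt x}\Big\}=\frac{2\eta x^{3/2}z^2}{1+2\eta\sqrt x\,z}.$$
For learner 2, take $z=h_e\ge0$ and use $\mathbb E_sh_e^2\le2/x_e$.

For learner 1, column sums are fixed, so we may subtract from each column of $h$ the loss observed at that position. The resulting entries satisfy $z_e\ge-1$ and
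$$\mathbb E_sz_e^2\le x_e(1/x_e-1)^2+1-x_e=(1-x_e)/x_e .$$
Since $\eta\le1/4$, this gives $\mathbb E_s\mathrm{stab}_s\le4\eta\sum_e\sqrt{x_e}(1-x_e)$. Finally,
$$\sum_{e:X_e=1}(1-x_e)=\sum_{e:X_e=0}x_e\le\sum_{e:X_e=0}\sqrt{x_e}.\qquad∎$$

**Lemma 6.** *Learner 3 has $\mathrm{stab}_s\le m$ and*
$$\mathbb E_s\mathrm{stab}_s\le\eta_sV_s+3n^3s^{-2/3},$$
*where $V_s\le14n^4$. If clicks are independent, $1\le k\le m$ and $s>s_0$, then $V_s\le100km$ on $\mathcal G_s$.*

*Proof.* With $y=x(\mu)$ and $\varphi(r)=r-1-\log r$,
$$D_{F_s}(\mu,\mu_s)=\frac1\eta\mathrm{KL}(\mu\|\mu_s)+\Lambda\sum_e\varphi\Big(\frac{y_e+\gamma}{x_e+\gamma}\Big).$$
Let $S=\{e:x_e\ge2ms^{-1/3}\}$. We use the barrier outside $S$ and the entropy on $S$.

*Entries outside $S$.* By (1), $z_e=(x_e+\gamma)h_e/\Lambda$ satisfies $|z_e|\le2X_{s,e}/\Lambda\le1/2$. Hence
$$\max_{y_e>-\gamma}\Big\{(x_e-y_e)h_e-\Lambda\varphi\Big(\frac{y_e+\gamma}{x_e+\gamma}\Big)\Big\}=\Lambda\big(z_e-\log(1+z_e)\big)\le\Lambda z_e^2\le s^{-1/3}X_{s,e}.$$
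Applying this to all entries proves $\mathrm{stab}_s\le m$. Entries outside $S$ have $\tilde x_e\le3ms^{-1/3}$, so their total expected contribution is at most $3n^3s^{-2/3}$.

*Entries in $S$.* For $S'\subseteq S$ and a list $Y$, let $f_{S'}(Y)=\sum_{e\in S'}Y_eh_e$. By (1), $|f_S|\le s^{1/3}\le1/\eta$. The Gibbs variational formula, together with $\exp(-z)\le1-z+z^2$ for $|z|\le1$, gives
$$\max_\mu\big\{\mathbb E_{\mu_s}f_S-\mathbb E_\mu f_S-\eta^{-1}\mathrm{KL}(\mu\|\mu_s)\big\}\le\eta\,\mathbb E_{\mu_s}f_S^2 .$$
So we may take $V_s=\mathbb E_s\mathbb E_{\mu_s}f_S^2$.

*Bounding $V_s$.* The minimizer $\mu_s$ has full support. Every term of $G_s$ other than the entropy is a smooth function of the marginals. Stationarity therefore shows that $\mu_s$ has the product form of Lemma 2.

Let $P$ and $\tilde P$ be the pair marginals of $\mu_s$ and $\tilde\mu_s$. Then $\tilde P_{e,f}\le P_{e,f}+s^{-2/3}$. Put $\xi=\ell_s-c_s$, whose entries lie in $[-1,1]$. Suppose $S'$ meets at most $q$ rows and $|\mathbb E_s\xi_e\xi_f|\le\kappa$ for distinct $e,f\in S'$. Then
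$$\mathbb E_s\mathbb E_{\mu_s}f_{S'}^2=\sum_{e,f\in S'}\frac{P_{e,f}\tilde P_{e,f}}{\tilde x_e\tilde x_f}\,\mathbb E_s\xi_e\xi_f\le2|S'|+4\kappa\big(9q^2+n^4s^{-1/3}\big).\tag{7}$$
Indeed, each diagonal term is at most $2$, and distinct entries of one row have $P_{e,f}=0$. For entries in different rows we used (1), Lemma 2, and the bound $P_{e,f}/(x_ex_f)\le s^{1/3}$ on $S$.

Taking $S'=S$, $q=n$ and $\kappa=1$ gives $V_s\le14n^4$.

For the last claim, split $S$ into its rogue and honest parts. The rogue part has at most $km$ entries, so (7) with $q=k$ and $\kappa=1$ gives $2km+36k^2+4$. By Lemma 4, the honest part has fewer than $2m$ entries, each with $|\mathbb E_s\xi_e|\le1/(8n)$. Independence allows $\kappa=1/(64n^2)$, and (7) gives $4m+1$. Thus
$$V_s\le2(2km+36k^2+4m+5)\le100km.\qquad∎$$

### B.4 Proof of Theorem 1

*Learner 2.* By (5) and Lemma 5,
$$\mathbb E_s[\mathrm{stab}_s+\mathrm{pen}_s]\le4s^{-1/2}\sum_e\sqrt{x_{s,e}}.$$
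The last sum is always at most $n^2$. On $\mathcal G_s$ with $s>s_0$, it has three parts.

- The $km$ rogue entries have total mass at most $\min(k,m)$. By Cauchy–Schwarz they contribute at most $\rho$.
- The honest entries above $\delta$ number fewer than $2m$ and have total mass at most $m$. They contribute at most $\sqrt2\,m$.
- The other honest entries contribute at most $n^2\sqrt\delta\le1$.

Summing over $s$ and adding (4),
$$\mathbb EW_2\le8n^2\sqrt{s_0}+8(\rho+\sqrt2\,m+2)\sqrt T+\sqrt T+n^C .$$
Lemma 3 now gives the first bound.

*Learner 1.* Here $\mathrm{stab}_s\le\langle x_s,h_s\rangle\le m$. By (5) and Lemma 5, for any list $X$,
$$\mathbb EW_1\le3m+\sum_{s\le T}\frac6{\sqrt s}\sum_{e:X_e=0}\mathbb E\sqrt{x_{s,e}}\le3m+12m\sqrt{nT}.$$

Now let $k=0$, and let $X$ put item $j$ at position $j$. Lemma 2 of Chen, Zhao and Li (2022) states that the mean loss of any list $Y$ exceeds that of $X$ by at least $\frac12\sum_{e:X_e=0}\Delta_eY_e$. With (3), this gives
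$$\mathbb EW_1\ge\frac12\sum_{s\le T}\sum_{e:X_e=0}\Delta_e\mathbb Ex_{s,e}.$$
Subtract this from twice the first upper bound on $\mathbb EW_1$:
$$\mathbb EW_1\le6m+\sum_{s\le T}\sum_{e:X_e=0}\mathbb E\Big[12\sqrt{\frac{x_{s,e}}s}-\frac{\Delta_ex_{s,e}}2\Big]\le6m+\sum_{e:X_e=0}\frac{72(1+\log T)}{\Delta_e}.$$
The other two bounds follow from $R(T)\le3\mathbb EW_1$. ∎

### B.5 Proof of Theorem 2

Combine (4), (6) and Lemma 6, using $\mathbb P(\mathcal G_s^c)\le n^{-4}$ for $s>s_0$:
$$\mathbb EW_3\le Cn^4\sqrt{s_0}+Ck\sqrt{mT\log(m+1)}+9n^3T^{1/3}+\sqrt T+n^C .$$
We have $9n^3T^{1/3}\le\sqrt T+n^C$ and $\sqrt{s_0}\le n^Cg^{-3}$. Lemma 3 completes the proof. ∎

## C Lower Bounds

### C.1 Rogue rows that create ties

We give the rogue items click probabilities equal, up to a constant, to market-clearing prices for the positions. Such prices are familiar from position auctions (Varian 2007).

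Let $k\le m$ and $\alpha_1\beta_1\le1/2$. Split the positions into $k$ consecutive blocks, each of size at least $\lfloor m/k\rfloor$. A *block list* is a sorted list with exactly one rogue item in each block. For $j$ in the $b$-th block, put $r(j)=j+1-b$, which is nondecreasing in $j$. Define
$$v_j=\sum_{l=j}^m\alpha_{r(l)}(\beta_l-\beta_{l+1})\in[0,1/2],$$
where $\alpha_i=0$ for $i>n-k$.

**Lemma 7.** *If every rogue item has click probability $v_j+1/4$ at position $j$, then every block list is optimal. If $k=1$, every other list loses at least $\min(g,1/4)$.*

*Proof.* Assign position $m+1$ to items that are not shown, with $v_{m+1}=0$. Let
$$f_i(j)=\alpha_i\beta_j-v_j=\sum_{l=j}^m(\alpha_i-\alpha_{r(l)})(\beta_l-\beta_{l+1}).$$
The mean reward of a list is
$$\sum_jv_j+\sum_{i\text{ honest}}f_i(\text{position of }i)+\tfrac14\,\#\{\text{rogue items shown}\}.$$
By the signs of its summands, $f_i$ is maximized at any $j$ with $r(j-1)\le i\le r(j)$, where $r(0)=0$ and $r(m+1)=\infty$.

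In a block list, an honest item $i$ at position $j$ has $i=r(j)$ if it precedes the rogue item of its block, and $i=r(j-1)$ otherwise. An honest item that is not shown has $i\ge r(m)$. So a block list maximizes every term.

When $k=1$, any other list either omits the rogue item and loses at least $1/4$, or is unsorted. An unsorted list loses at least $g$ by the exchange in the proof of Lemma 1. ∎

For $k=1$, let $X^{(j)}$ be the block list with the rogue item at position $j$. It puts honest item $i<m$ at position $i$ if $i<j$, and at position $i+1$ otherwise.

### C.2 Proof of Theorem 3

Let $q=\min(k,m)$, $M=\max(k,m)$ and $\epsilon=\sqrt{M/T}/20$. We plant $q$ bonuses independently. Each adds $\epsilon$ to the click probability of one of $M$ equally likely rogue entries. All clicks are independent.

If $k\le m$, start from Lemma 7 and give each rogue item a bonus at a uniform position. A block receives a bonus with probability at least $1-\exp(-1/2)>0.39$. Some block list collects one bonus from every such block.

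If $k>m$, start with all rogue click probabilities equal to $1/2$, so that lists of rogue items are optimal. Give each position a bonus at a uniform rogue item. In expectation at least $m/2$ distinct items are chosen, and some list of rogue items collects one bonus from each.

In both cases, the best list gains at least $0.39q\epsilon$ per round over the original optimum, on average over the bonuses.

Now fix all bonuses but one, and let $\mathbb E_0$ refer to the environment without it. Let $N_1,\dots,N_M$ count the plays of its candidate entries. These lie in one row or one column, so $\sum_lN_l\le T$. The bonus changes a Bernoulli distribution by at most $10\epsilon^2$ in KL divergence. If it is planted at candidate $l$, the chain rule and Pinsker's inequality give
$$\mathbb E_lN_l\le\mathbb E_0N_l+T\epsilon\sqrt{5\,\mathbb E_0N_l}.$$
The average over $l$ is at most $T/M+T\epsilon\sqrt{5T/M}\le0.24T$. So the learner gains at most $0.24q\epsilon T$ over the original optimum. The average regret is at least $0.15q\epsilon T\ge\rho\sqrt T/150$. ∎

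### C.3 Proof of Theorem 4

It suffices to treat $k=1$, because declaring the $k-1$ least attractive honest items rogue does not decrease $g$. Choose strictly decreasing sequences $\alpha_i$ and $\beta_j$ in $(0.5,0.7)$, and use the rogue row of Lemma 7.

For $\lambda=\pm1/(8\sqrt T)$, define an environment as follows. In each round, draw independent switches $\sigma_d\sim\mathrm{Ber}(\exp(\lambda d)/2)$ for $|d|\le n$. The click on honest entry $(i,j)$ is $\sigma_{j-i}$ times an independent $\mathrm{Ber}(2\alpha_i\beta_j)$ variable. The means form a PBM with parameters $\alpha_i\exp(-\lambda i)$ and $\beta_j\exp(\lambda j)$.

There is $g_0>0$ such that, for large $T$, both environments have gap at least $g_0$ and every list other than the $X^{(j)}$ loses at least $g_0$. Up to a constant, the mean reward of $X^{(j)}$ is $(\exp(\lambda)-1)A_j$, where
$$A_j=\sum_{i=j}^{m-1}\alpha_i\beta_{i+1},\qquad A_m=0,\qquad A_1\ge\frac{m-1}4 .$$
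So, for large $T$, the per-round regrets of any list in the two environments add up to at least $|\lambda|A_1/2$.

Let $E$ be the event that, in at least half of the rounds, the learner plays a list that loses at least $|\lambda|A_1/4$ in the $+$ environment. Then
$$R_+(T)+R_-(T)\ge\frac{T|\lambda|A_1}8\big(\mathbb P_+(E)+\mathbb P_-(E^c)\big).$$

Playing $X^{(j)}$ involves only $\sigma_0$ and $\sigma_1$, and the law of $\sigma_0$ does not depend on $\lambda$. For large $T$, such a round adds at most $5\lambda^2$ to the KL divergence between the laws of the observations. Any other round adds at most $5n^3\lambda^2$.

We may assume $R_+(T)\le m\sqrt T$. The expected number of other rounds under $\mathbb P_+$ is then at most $m\sqrt T/g_0$. The total divergence is thus at most $5/64+o(1)$, uniformly over such algorithms. Pinsker's inequality gives $\mathbb P_+(E)+\mathbb P_-(E^c)\ge1/2$. One of the two regrets is therefore at least $(m-1)\sqrt T/1024\ge m\sqrt T/2048$. ∎

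### C.4 Proof of Theorem 5

Run learner 1 alone. All asymptotics are as $T\to\infty$ with the honest parameters fixed.

*The environment.* Start from Lemma 7, and call an entry *stray* if no $X^{(j)}$ uses it. The lists without stray entries are exactly the $X^{(j)}$. The regret in this environment is $O(\sqrt T)$. So there is a deterministic $t_0\in[T/4,T/2]$ at which the expected stray mass of $x_{t_0}$ is $O(T^{-1/2})$.

Let $p=\lfloor m/2\rfloor$. Under $x_{t_0}$, the rogue item has mass at most $1/2$ on the first $p$ positions or on the last $p$ positions. One of these events has probability at least $1/2$. Suppose it is the first, and call it $E$. The other case is symmetric, with position $m$ and the entries $(i,i)$ for $m-p\le i<m$.

Let $\tau=\lfloor m\sqrt T/100\rfloor$. During the window $I=[t_0,t_0+\tau)$, raise the rogue item's click probability at position 1 by $1/4$. Then $X^{(1)}$ is optimal in every round. Within $I$, any list without the rogue item in first position loses at least $1/4$.

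*The iterate moves slowly.* Define
$$\Gamma(x,y)=\langle x-y,\nabla\Psi(x)-\nabla\Psi(y)\rangle=\sum_e\frac{(x_e-y_e)^2}{2\sqrt{x_ey_e}(\sqrt{x_e}+\sqrt{y_e})}\ge\frac14\|x-y\|_2^2 .$$
For $s<s'$ in $I$, add the first-order optimality conditions of $x_s$ and $x_{s'}$. We have $\eta_{s'}^{-1}-\eta_s^{-1}=O(1)$, and convexity gives $\langle x_s-x_{s'},\nabla\Psi(x_{s'})\rangle\le m^{3/2}$. Hence
$$\Gamma(x_s,x_{s'})\le\eta_s\langle x_s-x_{s'},\hat L_{s'-1}-\hat L_{s-1}\rangle+o(1).\tag{8}$$

By Markov's inequality, $\eta_{t_0}\sum_{s\in I}\|\hat\ell_s\|_1=O_P(1)$. So $\Gamma(x_s,x_{s'})=O_P(1)$ uniformly on $I$. The formula for $\Gamma$ gives
$$y_e\le\max\{2x_e,\ 16\,\Gamma(x,y)\sqrt{x_e}\}.$$
Thus an entry that is $o_P(1)$ at some time in $I$ is $o_P(1)$ throughout $I$. In particular, the stray mass stays $o_P(1)$.

Let $\bar\ell$ be the mean loss in $I$, and put $M_s=\sum_{r=t_0}^{s-1}(\hat\ell_r-\bar\ell)$. If entry $e$ stays above $T^{-1/4}$, Doob's inequality for the martingale stopped when it first falls below that level gives $\max_s|M_{s,e}|=O_P(T^{3/8})$. Otherwise the entry is $o_P(1)$ throughout $I$, while $\eta_{t_0}\max_s|M_{s,e}|=O_P(1)$. In both cases its contribution to $\eta_{t_0}\langle x_{t_0}-x_s,M_s\rangle$ is $o_P(1)$.

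Moreover,
$$\langle x_{t_0}-x_s,\bar\ell\rangle\le\langle x_{t_0}-X^{(1)},\bar\ell\rangle\le\tfrac14+o_P(1).$$
Since $\eta_{t_0}\le T^{-1/2}$, inequality (8) yields
$$\max_{s\in I}\|x_s-x_{t_0}\|_2^2\le\frac m{100}+o_P(1).\tag{9}$$

*The regret.* Up to $o_P(1)$, the entry $x_{s,(i,i+1)}$ equals the rogue item's mass on positions $1,\dots,i$. Suppose that $E$ holds and that the rogue item has mass at least $3/4$ on position 1 at some $s\in I$. Then the $p$ entries $(i,i+1)$ with $i\le p$ have each moved by at least $1/4-o_P(1)$. This gives $\|x_s-x_{t_0}\|_2^2\ge m/48-o_P(1)$, which by (9) has vanishing probability.

So with probability at least $1/2-o(1)$, every $s\in I$ has $\langle x_s-X^{(1)},\bar\ell\rangle\ge1/16$. The mean regret against $X^{(1)}$ is nonnegative in every round. Therefore $R(T)\ge(1/2-o(1))\tau/16\ge m\sqrt T/4000$ for large $T$. ∎
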